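# Freezing Without Forgetting: Information Flow Determines How Much of a Layer Can Stay Trainable

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) methods often freeze part of a network to limit catastrophic forgetting (CF). Andle and Yasaei Sekeh asked how the information flowing between layers should govern this choice. They introduced an optimal freezing mask, but its size remained unknown. We determine the optimal size for a wide layer that reads a Gaussian random projection inside an otherwise arbitrary network. Up to universal constants, the largest fraction of weights that can stay trainable without forgetting is $e^{-I}/\sqrt{1+V}$. Here $I$ is the mutual information between the signals of the old and new tasks, and $V\le 2I$ is explicit. We obtain the whole trade-off between sparsity and forgetting, and show that masks computed from the old tasks alone can be exponentially worse. These results involve no linearization. We also prove that freezing alone removes forgetting in deep networks of polynomial width in the kernel regime. One fixed mask per task suffices, with no pruning, projection, rehearsal or task identity.

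## 1 Introduction

A continual learner has to acquire new tasks while keeping the old ones. The simplest protection is to freeze some weights. Freezing has an evident weakness: the weights that still move also act on the old inputs. Methods with guarantees therefore add a second mechanism. They cut connections or select a subnetwork by task identity [2, 3], or they project every gradient [5, 6].

Andle and Yasaei Sekeh [1] proposed that information flow should decide how much of each layer is frozen. They defined an optimal freezing mask and its sparsity, and studied the limit in which a whole layer is frozen. Their work leads to two questions:

1. *Can freezing, with no second mechanism, remove CF while the new task is learned completely?*
2. *How much of a layer must be frozen, and does a measure of information determine the amount?*

We answer both for wide networks. The masks we construct leave trainable many weights that affect the old tasks, chosen so that their effects cancel. The cost of arranging this cancellation is a mutual information. Our contributions are:

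- Explicit masks with which a deep network of polynomial width learns a task sequence with arbitrarily small forgetting (Theorem 1).
- Masks of whole filters that work for all labels and at all times during training (Theorem 2).
- The optimal trainable fraction at every level of forgetting, within a factor 1.6, for Gaussian signals (Theorem 3), and the order of its exponent for nonlinear signals (Theorem 4).
- An exponential separation between optimal masks and all masks computed from the old tasks alone (Theorem 5).

**Organization.** Section 2 gives the definitions. Section 3 states the theorems and their main ingredients. Section 4 reviews earlier work, Section 5 evaluates the bounds on examples, and Section 6 discusses their scope. Complete proofs are in the appendices.

## 2 Problem Formulation

We are given tasks $t=1,\dots,T$ with disjoint finite input sets $X_t$ and labels $y(x)\in[-1,1]$.

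*Notations:*

- $X=\bigcup_tX_t$ and $n=|X|$.
- While task $t$ is learned, $O=X_1\cup\dots\cup X_{t-1}$ is the set of old inputs and $N=X_t$ is the set of new inputs. Subscripts such as $v_O$ and $\Sigma_{ON}$ denote restrictions.
- $\odot$ is the entrywise product, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- A *mask* $m$ has entry 1 at trainable weights and 0 at frozen weights. The mean $\bar m$ of its entries is its *trainable fraction*.

A mask multiplies the gradient only. Every prediction uses the whole network.

**Definition 1 (Information Flow).** Suppose the signal carried by one filter, listed over all inputs, is $\gamma\sim\mathcal N(0,\Sigma)$ in $\mathbb R^X$, with $\Sigma\succ0$. Let $\rho_1\ge\dots\ge\rho_k$ be the canonical correlations of $\gamma_O$ and $\gamma_N$, that is, the singular values of $\Sigma_{OO}^{-1/2}\Sigma_{ON}\Sigma_{NN}^{-1/2}$. The *information flow* shared by the old and new tasks is the mutual information
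$$I=I(\gamma_O;\gamma_N)=-\tfrac12\sum_r\log(1-\rho_r^2).$$
We also put $V=\sum_r\rho_r^2\le2I$. For $t=1$ we set $\rho_1=I=V=0$.

This differs from the measure in [1], which correlates filters of adjacent layers within one task. Theorem 5 shows why both tasks must enter.

**Definition 2 (Balancing Rule).** Let $\Omega$ be the $(O,N)$ block of the inverse covariance of $(\gamma_O,\gamma_N)$. The *balancing rule* keeps a weight or filter with signal $\gamma$ trainable with probability
$$p_\Sigma(\gamma)=\min\{1,e^{-2Z(\gamma)}\},\qquad Z(\gamma)=-\gamma_O^\top\Omega\,\gamma_N .$$

Lemma 1 shows that $\mathbb E\,p_\Sigma(\gamma)$ equals
$$q(\rho)=\frac1\pi\int_{\mathbb R}\prod_r\sqrt{\frac{1-\rho_r^2}{1+\rho_r^2s^2}}\;\frac{ds}{1+s^2},\tag{1}$$
and that
$$0.6\,\frac{e^{-I}}{\sqrt{1+V}}\le q(\rho)\le\sqrt2\,\frac{e^{-I}}{\sqrt{1+V}}.\tag{2}$$

We apply these definitions to backward signals in Setting A and to forward signals in Setting B.

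**Setting A (a deep network).** There are $L\ge2$ hidden layers of width $M$. Put $M_0=d$ and $M_l=M$ for $l\ge1$. For $x\in\mathbb R^d$ with $\|x\|\le\sqrt d$, let
$$h^0=x,\qquad z^l=\frac{W^lh^{l-1}}{\sqrt{M_{l-1}}},\qquad h^l=\sigma(z^l),\qquad F_\omega(x)=\frac{W^{L+1}h^L}{\sqrt M}\in\mathbb R .$$
The initial weights $\omega_0$ are independent standard Gaussians. We assume that $|\sigma(0)|$, $\sup|\sigma'|$ and the Lipschitz constant of $\sigma'$ are at most $C_\sigma$. Task $t$ is learned by the masked gradient flow
$$\dot\omega=-m_t\odot\nabla_\omega\,\tfrac12\sum_{x\in X_t}(F_\omega(x)-y(x))^2,$$
started at $\omega_{t-1}$. Its limit is $\omega_t$. Our masks train the layers $l<L$ simultaneously and freeze $W^L$ and $W^{L+1}$.

The *backward signal* $g_i^l\in\mathbb R^X$ of filter $i$ has entries $\sqrt M\,\partial F(x)/\partial h_i^l$, evaluated at $\omega_0$. Let $Q^0(x,x')=x^\top x'/d$. With $z\sim\mathcal N(0,Q^{l-1})$, define
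$$Q^l=\mathbb E\,\sigma(z)\sigma(z)^\top,\qquad\dot Q^l=\mathbb E\,\sigma'(z)\sigma'(z)^\top,$$
$$\Sigma^l=\dot Q^{l+1}\odot\dots\odot\dot Q^L,\qquad B^l=Q^{l-1}\odot\dot Q^l .$$
In a wide network $g_i^l$ is close to $\mathcal N(0,\Sigma^l)$ (Lemma 2). We assume that for some $\lambda\in(0,1]$,
$$\Sigma^l\succeq\lambda\,\mathrm{Id}\quad\text{and}\quad B^l(x,x)\ge\lambda\qquad(l<L,\ x\in X).$$
Such a $\lambda$ exists if $\sigma$ is not a polynomial and the inputs are nonzero and pairwise nonparallel. Indeed, $Q^1\succ0$ by the linear independence of ridge functions, and then $Q^l,\dot Q^l\succ0$ for $l\ge2$.

**Setting B (one trained layer in an arbitrary network).** Let
$$F(x)=\Psi(x,Wh(x)),\qquad h(x)=\sigma(A\phi(x))\in\mathbb R^M .$$
The maps $\phi$ and $\Psi$ are arbitrary and fixed, for instance pretrained networks. The matrix $A$ has independent standard Gaussian entries, and only $W$ is trained. When $\sigma$ is the identity, this is the form of an adapter with a frozen random factor [16]. We assume that $\Sigma(x,x')=\phi(x)^\top\phi(x')$ is positive definite.

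Let $h_j\in\mathbb R^X$ list the values of feature $j$. Give a row of $W$ the mask $m\in\{0,1\}^M$ and put $G^m=\frac1M\sum_jm_jh_jh_j^\top$. Different rows may have different masks.

Take any loss on the new task and any step sizes. Gradient descent, its stochastic version and momentum all change the row by a linear combination of the vectors $m\odot h(x)$ with $x\in N$. The row can therefore produce every response on $N$ exactly when $G^m_{NN}$ is invertible. In that case the change $\Delta z$ of its response satisfies, at all times,
$$\Delta z_O=\Gamma_m\,\Delta z_N,\qquad\Gamma_m=G^m_{ON}(G^m_{NN})^{-1}.$$
This identity is exact, however far the weights move.

**Definition 3 (Forgetting and Optimal Trainable Fraction).** In Setting B, the *forgetting* of a mask is
$$\operatorname{fg}(m)=\|\Sigma_{OO}^{-1/2}\,\Gamma_m\,\Sigma_{NN}^{1/2}\|,$$
with $\operatorname{fg}(m)=\infty$ if $G^m_{NN}$ is singular. It is the largest drift on the old inputs per unit of change on the new inputs, in whitened norms.

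The *optimal trainable fraction* $q^*(\varepsilon)$ is the supremum of all $q$ with the following property. For every $\varepsilon'>\varepsilon$, with probability tending to one as $M\to\infty$, some mask has $\bar m\ge q$ and $\operatorname{fg}(m)\le\varepsilon'$.

## 3 Continual Learning Performance Study

### 3.1 Performance Analysis

Our first result answers question 1.

**Theorem 1.** *In Setting A there is $C=C(L,T,C_\sigma)$ with the following property. Let $\eta\in(0,\frac12]$ and $M\ge(n/(\lambda\eta))^C$. With probability at least $1-\eta$, the random masks constructed in Appendix C satisfy:*

1. *Training converges on every task, and $|F_{\omega_t}(x)-y(x)|\le\eta$ for all $t$ and all $x\in X_1\cup\dots\cup X_t$.*
2. *During task $t$, the trainable fraction of each layer $l<L$ is at least*
$$e^{-4\rho_1/\pi}\sqrt{1-\rho_1^2}-\eta,$$
*where $\rho_1$ is the largest canonical correlation of $\Sigma^l$ for that task.*

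*The mask $m_t$ is computed once, from $\omega_0$ and the data of tasks $1,\dots,t$.*

The bound depends on the data only through $\rho_1$, and it improves toward the input. To see this, note that $\rho_1\le\varrho$ is equivalent to
$$\begin{pmatrix}\varrho\,\Sigma_{OO}&\Sigma_{ON}\\ \Sigma_{NO}&\varrho\,\Sigma_{NN}\end{pmatrix}\succeq0 .$$
By the Schur product theorem, this property passes from $\Sigma^{l+1}$ to $\Sigma^l$.

Depth matters here. Suppose instead that there is a single hidden layer and that this layer is trained. Let $0<c\le\sigma'\le1$, let the inputs lie in $[c,1]^d$, and let the new task be one example $x'$. Each coordinate of $\nabla F(x)$ is then the same coordinate of $\nabla F(x')$ times a factor of at least $c^2$. The residual keeps its sign along the flow, so $|\Delta F(x)|\ge c^2|\Delta F(x')|$ for every mask and every width.

### 3.2 Forgetting Analysis

The masks of Theorem 1 use the labels, and they control forgetting at the end of each task. The balancing rule removes both restrictions and freezes whole filters.

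**Theorem 2.** *In Setting A, fix the inputs and let $M\to\infty$. For each task and each $l<L$, keep row $i$ of $W^l$ trainable with probability $p_{\Sigma^l}(g_i^l)$, independently. Then:*

1. *The trainable fraction of layer $l$ converges in probability to $q(\rho)$, computed from $\Sigma^l$.*
2. *With probability tending to one, for every choice of labels, training on each task converges to an exact fit of that task.*
3. *During task $t$, the quantity $\max_{x\in O}|F_\omega(x)-F_{\omega_{t-1}}(x)|$ tends to zero in probability, uniformly over training time and labels.*

### 3.3 Sharp Bounds for the Optimal Freezing Mask

We now compare with all possible masks and answer question 2. When $\sigma$ is the identity, training without freezing has $\operatorname{fg}\to\rho_1$.

**Theorem 3.** *In Setting B, let $\sigma$ be the identity. For $\varepsilon\ge0$ put*
$$\rho_r^\varepsilon=\frac{(\rho_r-\varepsilon)_+}{\sqrt{1-\rho_r^2+(\rho_r-\varepsilon)_+^2}},\qquad I_\varepsilon=\frac12\sum_r\log\Big(1+\frac{(\rho_r-\varepsilon)_+^2}{1-\rho_r^2}\Big).$$
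*Then*
$$q(\rho^\varepsilon)\le q^*(\varepsilon)\le\min\{1.6\,q(\rho^\varepsilon),\,e^{-I_\varepsilon}\}.$$
*In particular, for all numbers of old and new examples and every $\Sigma\succ0$,*
$$0.6\,\frac{e^{-I}}{\sqrt{1+V}}\;\le\;q^*(0)\;\le\;2.3\,\frac{e^{-I}}{\sqrt{1+V}} .$$

To leading order, each bit of shared information halves the part of the layer that may be trained. Over a task sequence the flows $I_t$ add up to the total correlation,
$$\sum_tI_t=\frac12\log\frac{\prod_t\det\Sigma_{X_tX_t}}{\det\Sigma}.$$
Hence $\sum_t\log(1/q_t^*(0))$ equals a quantity independent of the task order, up to an error $O(\sum_t\log(2+I_t))$.

The exponential law persists for nonlinear signals. If $\sigma$ is strictly increasing, $I$ is also the mutual information between the activations $(h_j)_O$ and $(h_j)_N$.

**Theorem 4.** *In Setting B, let $\sigma$ be odd, strictly increasing and $C^1$, with bounded derivative. Then $q^*(0)\ge q(\rho)$. If $\lambda\,\mathrm{Id}\preceq\Sigma\preceq\lambda^{-1}\mathrm{Id}$, then also*
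$$q^*(0)\le e^{-cI},$$
*where $c>0$ depends only on $\sigma$ and $\lambda$.*

Call a mask *retrospective* if it is a function of the old activations $(h(x))_{x\in O}$ and of randomness independent of $A$. This covers the usual procedures that rank the entries of $W$ by magnitude [2] or by Fisher information [4]. It also covers rules that use the old-task connectivity [1] between $h$ and the layers above it.

**Theorem 5.** *In Setting B, let $\sigma$ be the identity, $\varepsilon\in(0,1)$, $\rho_j>0$ and $\eta>0$. For every retrospective mask, as $M\to\infty$,*
$$\mathbb P\Big(\operatorname{fg}(m)\le\varepsilon\ \text{ and }\ \bar m\ge\prod_{r\le j}\sqrt{\frac{e\,\varepsilon}{(1-\varepsilon)\rho_r}}+\eta\Big)\to0 .$$

Thus, whenever $I>0$, the fraction available to a retrospective rule vanishes as $\varepsilon\to0$. The optimal fraction stays above $q(\rho)$.

### 3.4 Key Components to Prove Theorems

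*Theorems 1 and 2.* **(I)** The balancing rule makes the trainable population invariant under $\gamma_O\mapsto-\gamma_O$, so its interference cancels. **(II)** Given the forward pass, backward signals are nearly independent Gaussians. **(III)** When the labels are known, each weight needs to be balanced in only two dimensions. After a further thinning, the coefficients of the update solve an explicit linear system.

*Theorems 3 and 4.* **(I)** If a score $Z$ sums to zero over the trainable weights, their fraction is at most the average of $(1-Z)_+$. **(II)** For the score of Definition 2, this average is within a factor 1.6 of what the balancing rule attains. **(III)** For nonlinear signals, a transport inequality replaces the exact calculation.

*Theorem 5.* A retrospective mask can reduce forgetting only by selecting features that are small in every correlated direction. Such features are exponentially rare.

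## 4 Related Work

**Catastrophic Forgetting.** Doan et al. [8] describe forgetting in the kernel regime through the overlap of task gradients. Orthogonal gradient descent [5] and gradient projection memory [6] remove this overlap by projection, and guarantees for them appear in [7, 9]. Theorem 1 obtains the no-forgetting conclusion of [7], up to $\eta$, with a binary diagonal matrix in place of the projection. Ramasesh et al. [15] observe that forgetting arises mainly in the upper layers, which agrees with the ordering of $\rho_1$ noted above.

**Continual Learning.** PackNet [2] and neural pruning [3] avoid forgetting by disconnecting trainable weights from the old computation. Random masks are analyzed in [12, 13], and masks chosen from the old task in [11, 14].

The closest earlier work is by Yang et al. [10]. They freeze the coordinates on which the old and new loss gradients have opposite signs, so the idea of comparing two tasks weight by weight is already present there. Their guarantee is that the aggregate old loss does not increase to first order, with the mask determined by the current gradients. It does not show that the new task can be fitted, that individual predictions are kept, or how large the mask can be. To our knowledge, neither a fixed-mask guarantee like Theorem 1 nor matching bounds on the optimal sparsity were known. We use no theorem of [1].

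**Techniques.** The balancing rule is the Metropolis acceptance probability [17] for a reflection. Maximizing a subpopulation with a prescribed mean is the problem of zonoid depth [18]. With weights replaced by data points, it resembles the problem of dropping samples to make a regression coefficient vanish [19]. The shape of (2) is familiar from sharp large deviations [20]. Appendix B adapts standard linearization and Gaussian conditioning arguments [21–23] to masks that depend on the weights.

## 5 Numerical Illustration

We ran no training experiments. The table evaluates Theorems 3 and 5 when there are $k$ canonical correlations, all equal to $\rho$. For $k=1$, formula (1) reduces to $\frac2\pi\arccos\rho$.

| $k$ | $\rho$ | $I$ | Optimal fraction, vanishing forgetting | Retrospective fraction, forgetting $\rho/10$ |
|---|---|---|---|---|
| 1 | 0.5 | 0.14 | between 0.66 and 0.87 | at most 0.54 |
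| 20 | 0.5 | 2.88 | between 0.013 and 0.053 | at most $4\cdot10^{-6}$ |
| 100 | 0.1 | 0.50 | between 0.25 and 0.61 | at most $10^{-28}$ |

In the last row, a quarter of the layer can be trained with vanishing forgetting. A retrospective rule must freeze essentially the whole layer to gain a factor of ten.

## 6 Discussion

**In-depth Analysis of Bounds.** Theorems 1 and 2 train many layers at once, but they are confined to smooth activations and the kernel regime. The width exponent depends on $L$ and $T$, and we do not claim that their trainable fractions are optimal. Theorems 3–5 allow arbitrary weight movement. They concern the responses of one layer that reads random features, in the limit $M\to\infty$ with the data fixed. Coordinatewise adaptive optimizers are not covered.

**Information Flow.** The balancing rule keeps at most about $Me^{-I}$ filters, so it is useful only when $M\gg e^I$. Theorem 1 avoids this exponential cost by using the labels. All our masks need the old inputs once per task, and forgetting is measured on those inputs. Training itself sees only the new task.

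## 7 Conclusion

Freezing alone can remove catastrophic forgetting in wide networks. For a layer with Gaussian input signals, the mutual information between tasks determines the optimal trainable fraction, and a simple randomized rule attains it within a factor 1.6. Rules that look only at the old tasks can be exponentially worse. It remains open whether fixed masks suffice when all layers learn features at the same time.

## Appendices

### A The Balancing Rule

By the singular value decomposition, there are orthogonal matrices $U_1,U_2$ such that the *canonical coordinates*
$$a=U_1\Sigma_{OO}^{-1/2}\gamma_O,\qquad b=U_2\Sigma_{NN}^{-1/2}\gamma_N$$
have a rectangular diagonal cross-covariance $R=\mathbb E\,ab^\top$, with entries $\rho_r$. In these coordinates $Z=\sum_r\rho_ra_rb_r/(1-\rho_r^2)$.

**Lemma 1.** *Let $\gamma\sim\mathcal N(0,\Sigma)$ and $p=p_\Sigma(\gamma)$.*

*(a) If $f$ is odd and $f(\gamma_O)\tilde f(\gamma_N)$ is integrable, then $\mathbb E[p\,f(\gamma_O)\tilde f(\gamma_N)]=0$.*

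*(b) $\mathbb E\,p=q(\rho)$, and (2) holds.*

*(c) $\mathbb E(1-Z)_+\le\min\{e^{-I},\,1.6\,q(\rho)\}$.*

*Proof.* (a) The density of $(\gamma_O,\gamma_N)$ is $e^Z$ times a function that is even in $\gamma_O$. The function $pe^Z=e^{-|Z|}$ is also even in $\gamma_O$, so the integrand is odd.

(b) The density of $(a_r,b_r)$ is $\sqrt{1-\rho_r^2}\,\exp(\rho_ra_rb_r/(1-\rho_r^2))$ times the density of two independent $\mathcal N(0,1-\rho_r^2)$ variables. Let $\xi_r,\xi_r'$ be independent standard Gaussians and $\zeta=\sum_r\rho_r\xi_r\xi'_r$. For every nonnegative $\psi$,
$$\mathbb E\,\psi\big((a_r,b_r)_r\big)=e^{-I}\,\mathbb E\Big[e^\zeta\,\psi\Big(\big(\sqrt{1-\rho_r^2}\,(\xi_r,\xi_r')\big)_r\Big)\Big].\tag{3}$$
This substitution turns $Z$ into $\zeta$, so $\mathbb E\,p=e^{-I}\mathbb E\,e^{-|\zeta|}$. Formula (1) now follows from
$$e^{-|x|}=\frac1\pi\int\frac{e^{isx}}{1+s^2}\,ds,\qquad\mathbb E\,e^{is\zeta}=\prod_r(1+\rho_r^2s^2)^{-1/2}.$$

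Bernoulli's inequality gives $1+\rho_r^2s^2\ge(1+s^2)^{\rho_r^2}$ and $(1+s^2)^{1+V/2}\ge1+(1+V/2)s^2$. Hence $\mathbb E\,e^{-|\zeta|}\le(1+V/2)^{-1/2}$, which gives the upper bound in (2). For the lower bound, use $|\zeta|\le(1+\zeta^2)/2$, integrate over $\xi'$, and apply Jensen's inequality:
$$\mathbb E\,e^{-|\zeta|}\ge e^{-1/2}\,\mathbb E\Big(1+\sum_r\rho_r^2\xi_r^2\Big)^{-1/2}\ge e^{-1/2}(1+V)^{-1/2}.$$

(c) By (3), $\mathbb E(1-Z)_+=e^{-I}\mathbb E[(1-\zeta)_+e^\zeta]$. The first bound follows from $(1-x)_+e^x\le1$.

For the second, we may assume $V>0$. Given $\xi$, the variable $\zeta$ is a centered Gaussian, so its law is a mixture of uniform laws on intervals $[-u,u]$. It suffices to show that
$$\int_{-u}^u(1-x)_+e^x\,dx\le1.6\int_{-u}^ue^{-|x|}\,dx=3.2\,(1-e^{-u}).$$
For $u\ge1$, the left side equals $e-(2+u)e^{-u}\le e(1-e^{-u})$. For $u<1$, it is at most $2u\le\frac{2e}{e-1}(1-e^{-u})$. Both constants are below 3.2. ∎

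### B Wide Networks with Masks

We work in Setting A. In Appendices B–D, $P$ denotes a quantity $(n/(\lambda\eta))^C$ and $c$ a positive exponent. Both $C$ and $c$ depend only on $L,T,C_\sigma$ and may change from line to line.

We write $U\simeq U'$ if $\|U-U'\|\le PM^{-c}$ outside an event of probability at most $PM^{-c}$. Bounds by $P$ are understood outside such events too. In particular, we use the standard bound $\|W^l\|\le3\sqrt M$ for $l\ge2$.

The vectors $z_i^l,h_i^l,g_i^l\in\mathbb R^X$ are evaluated at $\omega_0$. Put $\delta_i^l=\sigma'(z_i^l)\odot g_i^l$, and let $\Sigma^L$ be the all-ones matrix. For each input, backpropagation gives $g^L=(W^{L+1})^\top$ and $g^l=(W^{l+1})^\top\delta^{l+1}/\sqrt M$.

**Lemma 2.** *For $1\le l\le L$,*
$$\frac1M\sum_ih_i^l(h_i^l)^\top\simeq Q^l,\qquad\frac1M\sum_i\sigma'(z_i^l)\sigma'(z_i^l)^\top\simeq\dot Q^l.\tag{4}$$
*On an extended probability space there are a σ-field $\mathcal F_l$ and i.i.d. vectors $\gamma_i^l\sim\mathcal N(0,\Sigma^l)$, independent of $\mathcal F_l$, such that*
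$$\frac1M\sum_i\|g_i^l-\gamma_i^l\|^2\simeq0.\tag{5}$$
*All hidden pre-activations on $X$ are $\mathcal F_l$-measurable. For $l<L$, so is $F_{\omega_0}$ on $X$.*

*Proof.* We use the inequality $\|H^{1/2}-H'^{1/2}\|\le\|H-H'\|^{1/2}$ for positive semidefinite matrices. Given the lower layers, the $z_i^l$ are i.i.d. centered Gaussians whose covariance is the empirical Gram matrix of layer $l-1$. Since $\sigma$ and $\sigma'$ are Lipschitz, this inequality and Chebyshev's inequality give (4) by induction on $l$.

We prove (5) by downward induction. For $l=L$, take $\gamma_i^L=g_i^L$ and let $\mathcal F_L$ be generated by $W^1,\dots,W^L$.

Let $l<L$, and let $D$ be the $M\times n$ matrix with rows $\delta_i^{l+1}/\sqrt M$. Replace $g_i^{l+1}$ by $\gamma_i^{l+1}$ and apply Chebyshev's inequality given $\mathcal F_{l+1}$. This yields
$$D^\top D\simeq\dot Q^{l+1}\odot\Sigma^{l+1}=\Sigma^l.$$

Let $\Pi$ be the orthogonal projection onto the span of the vectors $h^l(x)$, $x\in X$. Let $\mathcal F_l$ be generated by $W^{l+1}\Pi$ and all the other weight matrices. It determines the forward pass on $X$ and the matrix $D$.

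With an independent copy $W'$ of $W^{l+1}$, put $\widetilde W=W^{l+1}(\mathrm{Id}-\Pi)+W'\Pi$. This is a standard Gaussian matrix independent of $\mathcal F_l$. The matrix $G=(W^{l+1})^\top D$ has rows $g_i^l$. With $\widetilde G=\widetilde W^\top D$ we have
$$G-\widetilde G=\Pi G-\Pi\widetilde G .$$

Since $\Pi$ has rank at most $n$, we have $\mathbb E[\|\Pi\widetilde G\|_F^2\mid\mathcal F_l]\le n\|D\|_F^2\le P$. The column of $G$ indexed by $x$ is $J(x)^\top(W^{L+1})^\top$, where $J(x)=\partial h^L/\partial h^l$ has norm at most $P$. Both $J(x)$ and $\Pi$ are independent of $W^{L+1}$. Hence the expectation of $\|\Pi G\|_F^2$ over $W^{L+1}$ is at most $P$. Markov's inequality gives $\|G-\widetilde G\|_F^2/M\simeq0$.

Finally, write $D=U(D^\top D)^{1/2}$, where $U$ is $\mathcal F_l$-measurable and has orthonormal columns. Then $\Xi=\widetilde W^\top U$ is standard Gaussian and independent of $\mathcal F_l$. Let the $\gamma_i^l$ be the rows of $\Xi(\Sigma^l)^{1/2}$. Since $\widetilde G=\Xi(D^\top D)^{1/2}$, (5) follows. ∎

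Fix $l<L$. Put $s_{ij}=\sigma'(z_i^l)\odot h_j^{l-1}$, and let $\langle\cdot\rangle$ denote the average over $(i,j)$. The derivative of $F$ with respect to $W^l_{ij}$, listed over $X$, is $s_{ij}\odot g_i^l/\sqrt{MM_{l-1}}$. So the Gram matrix of the masked gradients at $\omega_0$ is
$$K=\sum_{l<L}K^l,\qquad K^l=\big\langle m_{ij}\,(s_{ij}s_{ij}^\top)\odot(g_i^l(g_i^l)^\top)\big\rangle .$$
By (4), $\langle s_{ij}s_{ij}^\top\rangle\simeq B^l$.

**Lemma 3.** *Let $p_{ij}:\mathbb R^X\to[0,1]$ be $\mathcal F_l$-measurable random functions with*
$$|p_{ij}(g)-p_{ij}(\gamma)|\le P(1+\|\gamma\|)\|g-\gamma\|.\tag{6}$$
*Draw the rows of the mask independently with fresh randomness, so that $m_{ij}$ has mean $p_{ij}(g_i^l)$. Then, with expectations over a fresh $\gamma\sim\mathcal N(0,\Sigma^l)$,*
$$K^l\simeq\big\langle(s_{ij}s_{ij}^\top)\odot\mathbb E_\gamma[p_{ij}(\gamma)\gamma\gamma^\top]\big\rangle,\qquad\langle m_{ij}\rangle\simeq\langle\mathbb E_\gamma\, p_{ij}(\gamma)\rangle .$$

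*Proof.* For every $i$, the average of $\|s_{ij}\|^2$ over $j$ is at most $P$. Also $\frac1M\sum_i\|\gamma_i^l\|^6\le P$. We make four replacements in $K^l$, each with error $\simeq0$.

1. Replace $g_i^l(g_i^l)^\top$ by $\gamma_i^l(\gamma_i^l)^\top$, using (5) and Cauchy–Schwarz.
2. Replace $m_{ij}$ by $p_{ij}(g_i^l)$. The rows are independent, so the conditional variance is at most $P/M$.
3. Replace $p_{ij}(g_i^l)$ by $p_{ij}(\gamma_i^l)$, using (5), (6) and Cauchy–Schwarz.
4. Replace the result by its mean given $\mathcal F_l$. The $\gamma_i^l$ are independent, so the conditional variance is at most $P/M$.

The last three steps also give the claim about $\langle m_{ij}\rangle$. ∎

Condition (6) holds for $p(g)=\theta\min\{1,\exp(-g^\top Hg)\}$ whenever $\theta\in[0,1]$ and $\|H\|\le P$. For $\|g-\gamma\|\le1$, use that $\min\{1,e^{-x}\}$ is 1-Lipschitz. Otherwise use $0\le p\le1$.

**Lemma 4.** *Outside one event of probability at most $PM^{-c}$, the following holds for all masks, labels and starting weights. Suppose the starting weights are within distance $P$ of $\omega_0$, the starting residual on $N$ has norm at most $P$, and $K_{NN}\succeq\mathrm{Id}/P$. Then the flow converges to an exact fit on $N$, along a path of length at most $P$. At all times the change of the outputs satisfies*
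$$\Delta F\simeq K_{XN}K_{NN}^{-1}\,\Delta F_N .$$

*Proof.* Perturb $\omega_0$ by a vector of norm at most $P$, and fix an input. By forward induction, $\|\Delta z^l\|,\|\Delta h^l\|\le P$. For the backward pass, $\|\Delta g^L\|\le P$ and $\|\Delta g^l\|\le P\|\Delta\delta^{l+1}\|+P$. Writing $g^l=\gamma^l+(g^l-\gamma^l)$ gives
$$\|\Delta\delta^l\|\le C_\sigma\Big(\|\Delta g^l\|+\|\Delta z^l\|\max_i\|\gamma_i^l\|+2\Big(\sum_i\|g_i^l-\gamma_i^l\|^2\Big)^{1/2}\Big).$$
Here $\max_i\|\gamma_i^l\|\le PM^{1/6}$. By (5) and downward induction, $\|\Delta\delta^l\|/\sqrt M\simeq0$.

The gradient in layer $l$ is $\delta^l(h^{l-1})^\top/\sqrt{MM_{l-1}}$. So, uniformly on any ball of radius $P$, the gradients differ from their initial values by at most $PM^{-c}$. Their initial norms are at most $P$. Thus for every mask, the masked Gram matrix $K(\omega)$ satisfies $K(\omega)\simeq K$ on the ball.

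Let $\mu$ be the least eigenvalue of $K_{NN}$, and let $r(\tau)=y_N-F_N$ be the residual at time $\tau$. While the flow stays in the ball,
$$\dot F=K(\omega)_{XN}\,r,\qquad\|r(\tau)\|\le e^{-\mu\tau/2}\|r(0)\|.$$
The path length is therefore at most $P$, with a bound that does not depend on the radius of the ball once $M$ is large enough. Choose the radius larger than the starting distance plus this bound. Then the flow stays in the ball and converges to an exact fit.

Integration gives $\Delta F\simeq K_{XN}\int_0^\tau r$. The rows in $N$ give $\int_0^\tau r\simeq K_{NN}^{-1}\Delta F_N$, which proves the claim. ∎

Since $\mathbb E\|F_{\omega_0}\|^2\le Cn$, we have $\|F_{\omega_0}\|\le P$ on $X$ with probability at least $1-\eta/2$. This event belongs to $\mathcal F_l$ for every $l<L$, and we work on it below.

### C Proof of Theorem 1

**Step 1: a rule for one weight.** With independent standard Gaussians $\xi,\xi'$, define
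$$\kappa(\varrho)=\sqrt{1-\varrho^2}\;\mathbb E\big[\xi'^2e^{-\varrho|\xi\xi'|}\big],\qquad0\le\varrho<1.$$
This function is decreasing, and
$$e^{-4\varrho/\pi}\sqrt{1-\varrho^2}\le\kappa(\varrho)\le\sqrt{1-\varrho^2}\;\mathbb E\,e^{-\varrho|\xi\xi'|}=q(\varrho).\tag{7}$$
The left inequality is Jensen's inequality under the weight $\xi'^2$, because $\mathbb E|\xi|\,\mathbb E|\xi'|^3=4/\pi$. The right one holds because $\xi'^2$ increases with $|\xi'|$ while the exponential decreases.

Fix $t$ and $l<L$. Let $\gamma\sim\mathcal N(0,\Sigma^l)$, $\kappa_{tl}=\kappa(\rho_1)$ and $S^{tl}=\operatorname{Cov}(\gamma\mid\gamma_O)$. The rows of $S^{tl}$ indexed by $O$ vanish, and $S^{tl}_{NN}\succeq\lambda\,\mathrm{Id}$. Also $1-\rho_1^2\ge\lambda/\|\Sigma^l\|$, so $\kappa_{tl}\ge1/P$.

For nonzero $\beta\in\mathbb R^N$, define the linear forms
$$v=\beta^\top\gamma_N,\qquad u=\mathbb E[v\mid\gamma_O],\qquad w=v-u.$$
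Let $\varrho=(\operatorname{Var}u/\operatorname{Var}v)^{1/2}\le\rho_1$, and put
$$p^\beta(\gamma)=\frac{\kappa_{tl}}{\kappa(\varrho)}\min\Big\{1,\exp\Big(-\frac{2uv}{\operatorname{Var}w}\Big)\Big\}.$$
For $\beta=0$, put $p^\beta=1$. These functions take values in $[0,1]$. They satisfy (6) uniformly in $\beta$, because $\operatorname{Var}w\ge\lambda\|\beta\|^2$ and the forms $u,v$ have norm at most $P\|\beta\|$. We claim that
$$\mathbb E\,p^\beta\ge\kappa_{tl},\qquad\mathbb E[p^\beta\,v\,\gamma]=\kappa_{tl}\,S^{tl}_{XN}\,\beta.\tag{8}$$

This is immediate if $\beta=0$ or $u\equiv0$. Otherwise $u$ and $v$ have correlation $\varrho$, and the minimum in $p^\beta$ is the balancing rule for the pair $(u,v)$. The first claim then follows from (7). Lemma 1(a) gives $\mathbb E[p^\beta vu]=0$, and (3) gives
$$\mathbb E[p^\beta vw]=\mathbb E[p^\beta v^2]=\kappa_{tl}\operatorname{Var}w .$$
Since $u$ and $w$ are independent,
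$$\gamma=\frac{\operatorname{Cov}(\gamma,u)}{\operatorname{Var}u}\,u+\frac{\operatorname{Cov}(\gamma,w)}{\operatorname{Var}w}\,w+\gamma',$$
with $\gamma'$ centered and independent of $(u,w)$. As $\operatorname{Cov}(\gamma,w)=S^{tl}_{XN}\beta$, the second claim follows.

**Step 2: the masks.** Put
$$\Theta^t=\sum_{l<L}\kappa_{tl}\,B^l\odot S^{tl}.$$
By the Schur product theorem, $\Theta^t_{NN}\succeq\kappa_{t1}\lambda^2\,\mathrm{Id}\succeq\mathrm{Id}/P$. Starting from $f_0=F_{\omega_0}$, define
$$\alpha_t=(\Theta^t_{NN})^{-1}(y-f_{t-1})_N,\qquad f_t=f_{t-1}+\Theta^t_{XN}\,\alpha_t .$$
Then $f_t=y$ on $N$ and $f_t=f_{t-1}$ on $O$. Hence $f_t=y$ on $X_1\cup\dots\cup X_t$. Since the exponent in $P$ may depend on $T$, we have $\|\alpha_t\|\le P$.

During task $t$, keep the weight $W^l_{ij}$ trainable, independently, with probability
$$p^{\beta_{ij}}(g_i^l),\qquad\beta_{ij}=\alpha_t\odot(s_{ij})_N .$$
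This uses only $\omega_0$ and tasks $1,\dots,t$. The vector $\alpha_t$ is a function of $F_{\omega_0}$ on $X$, so $\beta_{ij}$ is $\mathcal F_l$-measurable and Lemma 3 applies. Together with (7) and (8), it gives part 2 of the theorem. It also gives
$$K^l_{XN}\,\alpha_t\simeq\kappa_{tl}\big\langle s_{ij}\odot(S^{tl}_{XN}\beta_{ij})\big\rangle\simeq\kappa_{tl}\,(B^l\odot S^{tl})_{XN}\,\alpha_t .$$
Summing over $l$,
$$K_{XN}\,\alpha_t\simeq\Theta^t_{XN}\,\alpha_t.\tag{9}$$

**Step 3: the new task can be fitted.** If $0\le p\le1$ and $\xi$ is a standard Gaussian, then $\mathbb E[p\,\xi^2]\ge\frac\pi6(\mathbb E\,p)^3$. Indeed, the $p$-weighted density of $\xi$ is at most $(2\pi)^{-1/2}$. Among such densities of a given mass, the one supported on the shortest centered interval has the least second moment.

Applying this to every linear form of $\gamma$ gives $\mathbb E[p^\beta\gamma\gamma^\top]\succeq\frac\pi6\kappa_{tl}^3\,\Sigma^l$. By Lemma 3 and the Schur product theorem, $K_{NN}\succeq\mathrm{Id}/P$.

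**Step 4: induction on tasks.** Suppose that $\|\omega_{t-1}-\omega_0\|\le P$ and $F_{\omega_{t-1}}\simeq f_{t-1}$ on $X$. By Lemma 4, training converges and $\|\omega_t-\omega_0\|\le P$. At convergence, (9) gives
$$\Delta F_N=(y-F_{\omega_{t-1}})_N\simeq\Theta^t_{NN}\alpha_t\simeq K_{NN}\alpha_t .$$
By Lemma 4 and (9) again, $\Delta F\simeq K_{XN}\alpha_t\simeq\Theta^t_{XN}\alpha_t$. Thus $F_{\omega_t}\simeq f_t$.

After $T$ steps, all errors and the total exceptional probability are at most $PM^{-c}$. This is at most $\eta/2$ when the constant in the theorem is large enough. ∎

### D Proof of Theorem 2

Apply Lemma 3 with $p_{ij}=p_{\Sigma^l}$ and one coin per row. It gives part 1, and
$$K^l\simeq B^l\odot\mathbb E[p_{\Sigma^l}(\gamma)\,\gamma\gamma^\top].$$
The $(O,N)$ block of the right side vanishes by Lemma 1(a). Its $(N,N)$ block is positive definite, because $p_{\Sigma^l}>0$ and $B^l\succeq0$ has positive diagonal.

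The inputs are now fixed, so $P$ may be read as any constant independent of $M$. Apply Lemma 4 to the tasks in turn. At each stage the weights are within distance $P$ of $\omega_0$, so the residual is at most $P$. The lemma gives an exact fit on $N$ and $\Delta F_O\simeq0$, uniformly over time and labels. Since $\eta$ was arbitrary, parts 2 and 3 follow. ∎

### E Proof of Theorem 3

The vectors $h_j$ are i.i.d. $\mathcal N(0,\Sigma)$. Let $(a^j,b^j)$ be their canonical coordinates. Write $G_{ab}=\frac1M\sum_jm_j\,a^j(b^j)^\top$, and define $G_{aa}$ and $G_{bb}$ likewise. Then
$$\operatorname{fg}(m)=\|G_{ab}G_{bb}^{-1}\|.$$

For a matrix $\Gamma$, consider the nondegenerate Gaussian pair $(a-\Gamma b,\,b)$. Let $\rho(\Gamma)$ be its canonical correlations and $Z_\Gamma$ its score from Definition 2. We can write
$$a-\Gamma b=(R-\Gamma)b+(\mathrm{Id}-RR^\top)^{1/2}\xi,$$
with $\xi$ standard Gaussian and independent of $b$. Therefore
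$$\rho_r(\Gamma)=\frac{s_r}{\sqrt{1+s_r^2}},\qquad s_r=r\text{th singular value of }(\mathrm{Id}-RR^\top)^{-1/2}(R-\Gamma).\tag{10}$$

**Lower bound.** Let $\Gamma$ be rectangular diagonal with entries $\min\{\varepsilon,\rho_r\}$. By (10), $\rho(\Gamma)=\rho^\varepsilon$. Draw the mask with the balancing rule for $(a-\Gamma b,b)$. By Lemma 1 and the law of large numbers, $\bar m\to q(\rho^\varepsilon)$ and $G_{ab}-\Gamma G_{bb}\to0$, while $G_{bb}$ has a positive definite limit. Hence $\operatorname{fg}(m)\to\|\Gamma\|\le\varepsilon$.

**Upper bound.** Let $\varepsilon'>\varepsilon$ and $\|\Gamma\|\le\varepsilon'$. If a unit vector $\beta$ is supported on the first $r$ coordinates, then the first $r$ coordinates of $(R-\Gamma)\beta$ have norm at least $\rho_r-\varepsilon'$. The first $r$ entries of the diagonal matrix $(\mathrm{Id}-RR^\top)^{-1/2}$ are at least $(1-\rho_r^2)^{-1/2}$. By the Courant–Fischer theorem,
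$$s_r\ge\frac{(\rho_r-\varepsilon')_+}{\sqrt{1-\rho_r^2}},\qquad\text{so}\qquad\rho_r(\Gamma)\ge\rho_r^{\varepsilon'}.$$
Both $q(\rho)$ and $e^{-I}$ decrease in each $\rho_r$. So Lemma 1(c) gives
$$\sup_{\|\Gamma\|\le\varepsilon'}\mathbb E(1-Z_\Gamma)_+\le\min\{1.6\,q(\rho^{\varepsilon'}),\,e^{-I_{\varepsilon'}}\}.\tag{11}$$

Now take any mask with $\operatorname{fg}(m)\le\varepsilon'$, and set $\Gamma=G_{ab}G_{bb}^{-1}$. Then $\sum_jm_j(a^j-\Gamma b^j)(b^j)^\top=0$. Since $Z_\Gamma$ is bilinear in $a-\Gamma b$ and $b$, we get $\sum_jm_jZ_\Gamma(a^j,b^j)=0$. Thus
$$\bar m=\frac1M\sum_jm_j\big(1-Z_\Gamma(a^j,b^j)\big)\le\frac1M\sum_j\big(1-Z_\Gamma(a^j,b^j)\big)_+ .$$

The functions $(1-Z_\Gamma)_+$ are continuous in $\Gamma$ on the compact ball $\|\Gamma\|\le\varepsilon'$, and they are dominated by a fixed quadratic. By the uniform law of large numbers, the last average is at most the right side of (11) plus $o(1)$, simultaneously for all masks. Letting $\varepsilon'\downarrow\varepsilon$ proves the upper bound. The final display of the theorem follows from (2). ∎

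### F Proof of Theorem 4

Write $h=\sigma(z)$, with $z\sim\mu=\mathcal N(0,\Sigma)$.

**Lower bound.** Apply the balancing rule to the pre-activations. Since $\sigma$ is odd, Lemma 1(a) gives $\mathbb E[p_\Sigma(z)h_Oh_N^\top]=0$. Also $\mathbb E[p_\Sigma(z)h_Nh_N^\top]\succ0$, since $p_\Sigma>0$ and the support of $h_N$ has nonempty interior. The law of large numbers gives $\bar m\to q(\rho)$ and $\operatorname{fg}(m)\to0$.

**Upper bound.** Put
$$\Lambda=\mathbb E\,h_Oh_N^\top,\qquad f=\|\Lambda\|_F,\qquad Y=h_O^\top\Lambda h_N,\qquad\beta=\lambda^{-1}\sup\sigma'^2 .$$
Then $\mathbb E\,Y=f^2$. As $h$ is centered, the Gaussian Poincaré inequality gives $\mathbb E\,hh^\top\preceq\beta\,\mathrm{Id}$. In particular $\|\Lambda\|\le\beta$.

Let $\nu$ be a law with finite relative entropy $D=D(\nu\|\mu)$. Talagrand's inequality [24] gives a coupling of $z\sim\mu$ and $z'\sim\nu$ with $\mathbb E\|z'-z\|^2\le2\|\Sigma\|D$. Hence $\Delta=\sigma(z')-\sigma(z)$ satisfies $\mathbb E\|\Delta\|^2\le2\beta D$. Expand $Y$ at $h+\Delta$, and use $\mathbb E\|\Lambda h_N\|^2\le\beta f^2$ and $\mathbb E\|\Lambda^\top h_O\|^2\le\beta f^2$. This gives
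$$\mathbb E_\nu Y\ge f^2-2\beta f\sqrt{2D}-2\beta^2D\ge\tfrac12f^2-6\beta^2D .$$
With $\theta=1/(6\beta^2)$, the Gibbs variational principle yields
$$\log\mathbb E_\mu e^{-\theta Y}=\sup_\nu\{-\theta\,\mathbb E_\nu Y-D(\nu\|\mu)\}\le-\frac{f^2}{12\beta^2}.$$

With probability tending to one, every mask with $\operatorname{fg}(m)\le\varepsilon'$ has $\|G^m_{ON}\|=O(\varepsilon')$. For such a mask,
$$\bar m\le\frac1M\sum_j(1-\theta Y_j)_++O(\varepsilon')\le\mathbb E\,e^{-\theta Y}+O(\varepsilon')+o(1).$$
Thus $q^*(0)\le\exp(-f^2/(12\beta^2))$.

It remains to compare $f^2$ with $I$. For $x\in O$ and $x'\in N$, Gaussian interpolation gives
$$\Lambda(x,x')=\Sigma(x,x')\int_0^1\mathbb E[\sigma'(u_\tau)\sigma'(v_\tau)]\,d\tau .$$
Here $(u_\tau,v_\tau)$ is a centered Gaussian pair with the variances of $z(x),z(x')$ and covariance $\tau\Sigma(x,x')$. Its covariance matrix has eigenvalues in $[\lambda,1/\lambda]$, so its density is bounded below on $[-1,1]^2$ in terms of $\lambda$. Since $\sigma'\ge0$ and $\sigma(1)>\sigma(-1)$, the integral is at least some $c_0(\sigma,\lambda)>0$. Hence $f\ge c_0\|\Sigma_{ON}\|_F$.

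Finally, $1-\rho_1^2\ge\lambda^2$ and $V\le\lambda^{-2}\|\Sigma_{ON}\|_F^2$, so
$$I\le\frac V{2(1-\rho_1^2)}\le\frac{f^2}{2\lambda^4c_0^2}.$$
This proves the theorem with $c=\lambda^4c_0^2/(6\beta^2)$. ∎

### G Proof of Theorem 5

Use the notation of Appendix E, and put $S=\mathrm{Id}-R^\top R$. We have $b^i=R^\top a^i+S^{1/2}\xi^i$. The $\xi^i$ are i.i.d. standard Gaussians, independent of the old activations and of the retrospective mask. Conditional Chebyshev bounds give, in probability,
$$G_{ab}=G_{aa}R+o(1),\qquad G_{bb}=R^\top G_{ab}+\bar m\,S+o(1).$$

Suppose $\operatorname{fg}(m)\le\varepsilon$, so that $G_{ab}=\Gamma G_{bb}$ with $\|\Gamma\|\le\varepsilon$. The second identity gives $\|G_{bb}\|\le\varepsilon\|G_{bb}\|+\bar m+o(1)$. Hence $\|G_{ab}\|\le\varepsilon\bar m/(1-\varepsilon)+o(1)$. The first identity then gives, for $r\le j$,
$$\frac1M\sum_im_i(a_r^i)^2\le\vartheta_r\,\bar m+o(1),\qquad\vartheta_r=\frac{\varepsilon}{(1-\varepsilon)\rho_r}.$$

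Let $Y_i=\sum_{r\le j}(a_r^i)^2/(2\vartheta_r)$, so that $\frac1M\sum_im_iY_i\le\frac j2\bar m+o(1)$. By convexity, $e^{-Y}\ge e^{-j/2}(1+\frac j2-Y)$. Therefore
$$\frac1M\sum_ie^{-Y_i}\ge\frac1M\sum_im_ie^{-Y_i}\ge e^{-j/2}\,\bar m-o(1).$$
The left side converges to $\prod_{r\le j}(1+1/\vartheta_r)^{-1/2}\le\prod_{r\le j}\sqrt{\vartheta_r}$. Thus $\bar m\le\prod_{r\le j}\sqrt{e\,\vartheta_r}+o(1)$ on the event $\operatorname{fg}(m)\le\varepsilon$. ∎
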